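\documentclass[11pt,a4paper]{article}

\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bo}{\boldsymbol{0}}

\title{Discrete logarithms of random polynomials of bounded degree\\
have star discrepancy $O(\sqrt{d/N})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
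\maketitle

\begin{abstract}
Suzuki obtained $N$ points in $[0,1)^d$ with star discrepancy
$O(\sqrt{d/N})$ from $d$ independent random polynomials of degree
$O(d(1+\log(1+N/d)))$ over a field with $q\ge N$ elements.  We show that a
sufficiently large absolute constant degree is enough if the field elements
are labelled by their discrete logarithms.  The bound holds with any fixed
probability $u\in(0,1)$, uniformly in $d$, $N$ and $q$.  If the labels are
inverses modulo a prime that exceeds a fixed power of $N$, degree one is
enough.  The random-bit cost drops from $O(d^2(1+\log(1+N/d))\log N)$ to
$O(d\log N)$, the least order that the construction allows.  With the usual
labelling by digits, $\Omega(d\log^2N)$ bits are necessary when $N=d^2$.  The
upper bounds follow from a theorem on point sets whose coordinates are
independent streams, each almost $O(\log N)$-wise independent with
polynomially small error.
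\end{abstract}

\medskip
\noindent\textbf{Keywords.}
Star discrepancy, inverse star discrepancy, almost $k$-wise independence,
discrete logarithm, inversive generator, random-bit complexity.

\noindent\textbf{2020 Mathematics Subject Classification.}
11K38, 11K45, 65C10.

\section{Introduction}

The star discrepancy of points $\bx_1,\ldots,\bx_N\in[0,1)^d$, counted with
multiplicity, is
\[
D_N^*=\sup_{\bz\in[0,1]^d}
\left|\frac1N\sum_{n=1}^N\ind_{[\bo,\bz)}(\bx_n)-\prod_{j=1}^dz_j\right|.
\]
Through the Koksma--Hlawka inequality it controls the error of the
equal-weight cubature rule with these nodes.  Heinrich, Novak, Wasilkowski
and Wo\'zniakowski~\cite{HNWW01} showed that independent uniform points have
$D_N^*=O(\sqrt{d/N})$ with positive probability, so that
$O(d\varepsilon^{-2})$ points suffice for discrepancy $\varepsilon$.  For
independent points and $d\le N$ this order is exact~\cite{Doe14}.

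Suzuki~\cite{Suz26} reached the same order with much less randomness.  He
takes distinct nodes $\xi_1,\ldots,\xi_N\in\F_q$, a bijection
$\iota:\F_q\to\{0,\ldots,q-1\}$, and independent uniform polynomials
$F_1,\ldots,F_d$ of degree less than $k$, and puts
\begin{equation}
X_{n,j}=\frac{\iota(F_j(\xi_n))}{q},\qquad 1\le n\le N,\quad 1\le j\le d.
\label{eq:construction}
\end{equation}
He proves that $k=O(d(1+\log(1+N/d)))$ is sufficient for every $\iota$.  The
cost is $kd\log_2q$ random bits.  We call $\iota$ the \emph{labelling}, and
ask how small the degree can be.

Our main result is that the degree need not grow at all.  If $\iota$ is the
discrete logarithm and $k$ is at least a certain absolute constant, then for
all $d$, $N$ and $q\ge N$, all nodes, and every $u\in(0,1)$,
\begin{equation}
\Prob\left[D_N^*\le C_u\sqrt{d/N}\right]\ge u,
\label{eq:main}
\end{equation}
where $C_u$ depends only on $u$.  If $\iota$ is inversion modulo a prime $q$
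larger than a fixed power of $N$, then \eqref{eq:main} holds already for
$k=2$ (Theorem~\ref{thm:algebraic}).  In that case the coordinates are
randomly seeded parallel streams of the explicit inversive
generator~\cite{Eic93,Nie94}.  It follows that the least order of the bit
cost within the family \eqref{eq:construction} is $d\log N$
(Corollary~\ref{cor:bits}).  The labelling cannot be left arbitrary: for the
labelling by digits and $N=d^2$, the bound \eqref{eq:main} forces
$k\log q=\Omega(\log^2N)$ (Proposition~\ref{prop:digital}).  Our constants
are very large, and we make no claim to improve the numerical constants
of~\cite{Suz26}.

Moment matching, the method of \cite{Suz26}, is not available at bounded
degree.  A column $(X_{1,j},\ldots,X_{N,j})$ is constant with probability
$N^{-O(1)}$.  Hence only boundedly many moments of a box count are of the
same order as for independent points, and a single box can fail with
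polynomial probability, whereas chaining takes a union over exponentially
many sets.  We instead remove the factors of the indicator of a box one by
one.  A factor that is nearly uncorrelated with the others on the sample is
replaced by its mean.  Any other factor is deleted or amplified at random,
without bias.  Read backwards, the deletions are successive unlikely events
in fresh columns, so there are few of them.  The procedure therefore gets
stuck with appreciable probability only when few columns are left.  There we
use that the small biases of independent columns multiply.  The outcome,
Theorem~\ref{thm:general}, involves no algebra.

The removal step is modelled on Karger's random contraction
argument~\cite{KS96} and its version for codes~\cite{KPS24}.
Lemma~\ref{lem:envelope} uses capped multiplicative weights, as
in~\cite{BHK09}.  That Weil's bounds give almost independent values from a
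short seed is classical, both for characters and discrete
logarithms~\cite{AGHP92,AMN98} and for inverses~\cite{Eic93,Nie94}.

The discrepancy estimates for inversive generators in \cite{Eic93,Nie94}
contain a factor $(\log q)^d$.  Among results that are uniform in the
dimension, L\"obbe~\cite{Lob14} obtained $O(\sqrt{d\log d/N})$ for random
lacunary point sets, and \cite{GGP21} obtained $O(\sqrt{d/N})$ under a
security assumption on the generator.  Unions of shifted lattices give
$O(d\log N/\sqrt N)$~\cite{DP25,DD26}.  Korobov's $p$-sets use no randomness,
but the number of points known to suffice for them is
quasi-polynomial~\cite{DP26}.  We know of no earlier proof of
\eqref{eq:main} for independent coordinates with seeds of $O(\log N)$ bits
each.

Section~\ref{sec:moments} contains the moment estimates, and
Section~\ref{sec:removal} proves the general theorem.
Section~\ref{sec:field} treats the three labellings and the bit cost.

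\section{Almost independent columns and two moment estimates}
\label{sec:moments}

Let $N\ge2$, and let $\bX_n=(X_{n,1},\ldots,X_{n,d})$, $1\le n\le N$, be
random points in $[0,1)^d$.  \emph{Column} $j$ is the vector
$(X_{1,j},\ldots,X_{N,j})$.  Intervals have the form $[a,b)\subseteq[0,1)$
and may be empty.  We write
\[
Pf=\frac1N\sum_{n=1}^Nf(\bX_n),\qquad
\lambda f=\int_{[0,1)^d}f,\qquad \Delta f=Pf-\lambda f,
\]
and identify sets with their indicators.  The norm $\|\cdot\|_2$ refers to
$\lambda$, and $\|\cdot\|_\infty$ is the supremum norm.

\begin{definition}
\label{def:admissible}
The points are \emph{$K$-admissible} if their columns are independent and
\[
\left|\Prob[X_{n_i,j}\in I_i\text{ for }1\le i\le r]-\prod_{i=1}^r|I_i|\right|
\le N^{-K}
\]
for every $j$, every $r\le K\log N$, all distinct $n_1,\ldots,n_r$, and all
intervals $I_1,\ldots,I_r$.
\end{definition}

Fix the absolute constants
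\begin{equation}
\gamma=\frac1{100},\qquad
\theta=1-2^{-\gamma},\qquad
\eta=10^{-4}\left(\frac{\theta}{100}\right)^{23},\qquad
\delta=\frac{\theta\eta}{100}.
\label{eq:constants}
\end{equation}
In this section and the next, the points are $K$-admissible for a
sufficiently large absolute constant $K$.  We fix $u\in(0,1)$, and $C$
denotes constants that depend at most on $u$.

Consider pairs $(a,y)$ of complex step functions on $[0,1)^d$ of the
following kind.  The function $y$ depends on one variable $x_j$ and is
constant on each of three intervals that partition $[0,1)$.  The function $a$
does not depend on $x_j$.  Such a pair is \emph{$t$-typical} if
\begin{equation}
\bigl|P\bigl(a(y-\lambda y)\bigr)\bigr|
\le t\left(\|y-\lambda y\|_2\sqrt{\frac{P|a|^2}{N}}
+\frac{\|a\|_\infty\|y\|_\infty}{N}\right).
\label{eq:typical}
\end{equation}
A \emph{schedule} is a list of pairs $(a_i,y_i)$, $1\le i\le l$, belonging to
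distinct columns $j_1,\ldots,j_l$, in which $a_i$ does not depend on
$x_{j_i},\ldots,x_{j_l}$.

\begin{lemma}[One column at a time]
\label{lem:schedule}
Let $2\le r\le K\log2$ be even.  There is a constant $c_r$ such that, for
$t\ge c_r$ and $b>0$, a fixed schedule of length $l$ contains at least $b$
pairs that are not $t$-typical with probability at most $2^l(c_r/t)^{rb}$.
\end{lemma}

\begin{proof}
Take one pair, condition on all columns except its own, and put
$Z=NP(a(y-\lambda y))$.  Expand $|Z|^r=Z^{r/2}\bar Z^{r/2}$ into $N^r$ terms.
Each involves at most $r$ entries of the column and is constant on each of at
most $3^r$ boxes.  Replacing the entries by independent uniform variables
therefore changes $\E|Z|^r$ by at most
\[
N^r3^rN^{-K}(2\|a\|_\infty\|y\|_\infty)^r\le(6\|a\|_\infty\|y\|_\infty)^r.
\]
For independent centered summands $Z_n$ bounded by $B$, Rosenthal's
inequality~\cite{Ros70} bounds the $L^r$ norm of the sum by
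$O_r((\sum\E|Z_n|^2)^{1/2}+B)$.  By Markov's inequality, \eqref{eq:typical}
fails with conditional probability at most $(c_r/t)^r$.

In a schedule, typicality of the $i$th pair does not depend on columns
$j_{i+1},\ldots,j_l$.  So the conditional bounds multiply over any given set
of positions, and there are $2^l$ such sets.
\end{proof}

For a function all of whose terms involve many columns, many more moments are
available.

\begin{lemma}[Many columns at once]
\label{lem:high}
Let $A$ be a set of at most $m$ columns, let $I_j$, $j\in A$, be intervals,
let $\ell\ge0$ be an integer, and put
\begin{equation}
\phi(\bx)=\sum_{V\subseteq A,\ |V|>\ell}\
\prod_{j\in V}\bigl(\ind_{I_j}(x_j)-|I_j|\bigr)\prod_{j\in A\setminus V}|I_j|.
\label{eq:phi}
\end{equation}
Suppose that $2\le r\le K\log N$ is even and
$2^mN^r(3^rN^{-K})^{\ell+1}\le1$.  Then, for every
$\mathcal N\subseteq\{1,\ldots,N\}$,
\[
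\E\Bigl(\sum_{n\in\mathcal N}\phi(\bX_n)\Bigr)^r
\le\bigl(r\|\phi\|_\infty\sqrt{|\mathcal N|}\bigr)^r.
\]
\end{lemma}

\begin{proof}
Assume $\mathcal N\ne\emptyset$ and expand the power over tuples
$(n_1,\ldots,n_r)$.  At most $|\mathcal N|^{r/2}(r/2)^r$ tuples have no index
that occurs exactly once.  Each contributes at most $\|\phi\|_\infty^r$.

Now let the index $n$ occur exactly once.  For $j\in A$, record for every
index of the tuple whether its entry in column $j$ lies to the left of,
inside, or to the right of $I_j$.  The law of this record is $\nu_j+\nu_j'$,
where $\nu_j$ is its law for independent uniform entries and the signed
measure $\nu'_j$ has total variation at most $3^rN^{-K}\le1$.  Expand
$\bigotimes_{j\in A}(\nu_j+\nu_j')$, and consider the term that uses $\nu_j'$
exactly for $j\in A'$.  If $|A'|\le\ell$, every $V$ in \eqref{eq:phi}
contains a column outside $A'$.  Integrating the entries $X_{n,j}$,
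$j\in A\setminus A'$, then gives zero.  Hence the tuple contributes at most
$2^m(3^rN^{-K})^{\ell+1}\|\phi\|_\infty^r$, and all tuples of this kind
together contribute at most $\|\phi\|_\infty^r$.
\end{proof}

A side of a box is \emph{proper} if it differs from $[0,1)$.

\begin{proposition}[Boxes with few proper sides]
\label{prop:boxes}
With probability at least $(1+u)/2$, the following holds for all integers
$h,m\ge1$, with $G=2^hd$.  Every box $Q$ with endpoints in $G^{-1}\Z$ and at
most $m$ proper sides satisfies
\begin{equation}
|\Delta Q|\le CG^{\delta}e^{\delta m}N^{-1/2}\max\{\lambda Q,1/N\}^{1/4}.
\label{eq:boxes}
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $Q$ is nonempty and has exactly $m$ proper sides, and that
$m<\delta^{-1}\log N$, since \eqref{eq:boxes} is trivial otherwise.  Choose
an absolute constant $0<\alpha\le1/12$ such that, with
$\ell=\lfloor\alpha m\rfloor$,
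\[
2^\ell\sum_{i\le\ell}\binom mi\le e^{\delta m/8}\qquad\text{for all }m\ge1.
\]
Put $\kappa=2\lceil4/\delta\rceil$, $r=\kappa m$, and $T=C_1G^{\delta/2}$.
For large $K$ we have $r\le K\log N$, $3^r\le N^{K/2}$ and
$K\alpha/2\ge\kappa+1$, so the hypotheses of Lemma~\ref{lem:high} hold.

Let $m\ge2$, let $A$ index the $\lfloor m/2\rfloor$ longest proper sides
$I_j$ of $Q$, and let $Q'$ arise from $Q$ by replacing these sides by
$[0,1)$.  Then $\lambda Q'\le(\lambda Q)^{1/2}$.  The sum in \eqref{eq:phi},
extended over all $V\subseteq A$, equals $\prod_{j\in A}\ind_{I_j}$.  Thus
$\|\phi\|_\infty\le2e^{\delta m/8}$, and multiplying out the terms with
$|V|\le\ell$ gives
\begin{equation}
\ind_Q=\ind_{Q'}\phi+\sum\pm\frac{\lambda Q}{\lambda Q''}\ind_{Q''}.
\label{eq:split}
\end{equation}
This sum has at most $e^{\delta m/8}$ terms, and each $Q''$ is a grid box
containing $Q$.  The boxes $Q'$ and $Q''$ have at most
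$\lceil m/2\rceil+\ell\le3m/4$ proper sides.

Condition on the columns outside $A$ and apply Lemma~\ref{lem:high} to the
points in $Q'$.  Except with probability $T^{-r}\le C_1^{-m}G^{-4m}$,
\begin{equation}
|\Delta(\ind_{Q'}\phi)|=|P(\ind_{Q'}\phi)|
\le2T\kappa me^{\delta m/8}\sqrt{PQ'/N}.
\label{eq:high}
\end{equation}
For $m=1$, the pair $(1,\ind_Q)$ is $T$-typical except with probability
$2(c_\kappa/C_1)^\kappa G^{-4}$.  There are at most $G^{3m}$ boxes for given
$h$ and $m$.  So if $C_1=C_1(u)$ is large, all these estimates hold together
with probability at least $(1+u)/2$.

On that event we prove \eqref{eq:boxes} by induction on $m$, with $M=C_2T^2$
in place of $CG^\delta$.  For $m=1$ it follows from \eqref{eq:typical}.  Let
$m\ge2$ and $v=\max\{\lambda Q,1/N\}$.  The induction hypothesis gives
\[
PQ'\le(\lambda Q)^{1/2}+Me^{3\delta m/4}N^{-1/2}\le2Me^{3\delta m/4}v^{1/2}.
\]
Also $(\lambda Q/\lambda Q'')\max\{\lambda Q'',1/N\}^{1/4}\le v^{1/4}$.
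By \eqref{eq:split} and \eqref{eq:high},
\[
N^{1/2}v^{-1/4}|\Delta Q|
\le2T\kappa m\sqrt{2M}\,e^{\delta m/2}+Me^{7\delta m/8}\le Me^{\delta m}
\]
for a sufficiently large absolute constant $C_2$.
\end{proof}

\section{Removal of columns and the chaining argument}
\label{sec:removal}

Assume $d\le N$.  For a realization of the points put
\[
\varepsilon=\sqrt{d/N},\qquad
H=\lceil\log_2(2/\varepsilon)\rceil,\qquad
v_0=\max\{\varepsilon,D_N^*/4\}.
\]
Fix a level $1\le h\le H$, and put $G=2^hd\le4N$ and $\rho=2^{\gamma h}$.
Fix $\bz\in\{1/G,\ldots,1\}^d$ with $\prod_jz_j\ge v_0/2$, and round each
coordinate up to a multiple $z_j'$ of $2/G$.  Put
\[
p_j=1-z_j',\qquad p(U)=\sum_{j\in U}p_j,\qquad
s=1+\Bigl\lceil\sum_{j=1}^dp_j\Bigr\rceil .
\]
The volume condition gives $e^s\le15/\varepsilon$.  For every set $U$ of
columns, the box $B_U=\{\bx:x_j<z_j'\text{ for }j\in U\}$ has volume at least
$D_N^*/8$, and hence
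\begin{equation}
PB_U\le\lambda B_U+D_N^*\le9\lambda B_U\le9e^{-p(U)}.
\label{eq:BU}
\end{equation}
For $\zeta\in\mathbb C$ define
\[
g_j=\ind_{[z_j',1)}(x_j)+\zeta\ind_{[z_j,z_j')}(x_j),\qquad
f_\zeta=\prod_{j=1}^d(1-g_j).
\]
Thus $f_0=\ind_{[\bo,\bz')}$ and $f_1=\ind_{[\bo,\bz)}$.  Until the proof of
Theorem~\ref{thm:general}, $\zeta$ is one of the $d+1$ solutions of
$\zeta^{d+1}=\rho^{d+1}$.

In this section $m$, $m'$ and $\mu$ denote powers of two in $[1,d]$.  For
nonnegative numbers $b_j$ with decreasing rearrangement $b_{(i)}$ we have
\begin{equation}
\sum_m mb_{(m)}\le2\sum_jb_j.
\label{eq:condense}
\end{equation}
Rank the columns by decreasing $p_j$, and let $m_j$ be the largest power of
two not exceeding the rank of $j$.  The procedure below runs in rounds
indexed by $m$.  Round $m$ uses the quantities
\[
\Lambda=\Lambda_m=(N/m)^{1/8},\qquad
t_m=C_0(sG/m)^\delta,\qquad
\bar\tau_j=\bar\tau_{j,m}=\max\{1,(2m_j/m)^\gamma\},
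\]
where $C_0=C_0(u)$ is chosen in Lemma~\ref{lem:few}.  It also uses the
envelopes and cutoffs
\[
\omega_j=
\begin{cases}
1,&x_j<z_j,\\
2\bar\tau_j\rho,&z_j\le x_j<z_j',\\
\max\{1,\bar\tau_j-1\},&x_j\ge z_j',
\end{cases}
\qquad
W_S=\prod_{j\in S}\omega_j,\qquad
\chi_S=\ind_{\{W_S\le\Lambda\}}.
\]
These do not depend on $\zeta$, and $|1-\tau g_j|\le\omega_j$ for
$0\le\tau\le\bar\tau_j$.  From $G\le4N$, $e^s\le15/\varepsilon$ and
$\bar\tau_j\rho\le(2G/m)^\gamma$ we obtain
\begin{equation}
e^s\le15\Lambda^4,\qquad
t_m\le C\Lambda^{1/2},\qquad
\|\omega_j\|_\infty\le2\bar\tau_j\rho\le3\Lambda^{1/12}.
\label{eq:sizes}
\end{equation}

\begin{definition}[Removal procedure]
\label{def:procedure}
A state consists of a scalar $c$, a set $S$ of columns, and amplitudes
$\tau_j$, $j\in S$.  It represents the function
\[
w=c\prod_{j\in S}(1-\tau_jg_j).
\]
Initially $c=1$, $S=\{1,\ldots,d\}$ and all $\tau_j=1$.  The rounds are taken
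in decreasing order of $m$.  Round $m$ visits the columns $j\in S$ with
$m_j\ge m$ in increasing order of $j$.  At the visit of $j$, put
\[
a=\chi_{S\setminus\{j\}}\prod_{i\in S\setminus\{j\}}(1-\tau_ig_i)
\]
and apply the first of the following rules that is applicable.
\begin{enumerate}
\item[(a)] If $(a,g_j)$ is $t_m$-typical, remove $j$ from $S$ and multiply
$c$ by $1-\tau_j\lambda g_j$.
\item[(b)] If fewer than $\lfloor\eta m\rfloor$ coins have been tossed in
this round, toss a new coin.  With probability $\theta$ remove $j$ from $S$,
and otherwise replace $\tau_j$ by $\tau_j/(1-\theta)=2^\gamma\tau_j$.
\item[(c)] Halt.
\end{enumerate}
\end{definition}

The coins serve only the analysis; the points stay fixed while they are
tossed.  Let $S_m$ be the set $S$ at the start of round $m$.  At most
$\eta m$ visited columns survive round $m$, so $|S_m|\le2m+2\eta m\le3m$.  If
the procedure does not halt, it ends with $S=\emptyset$.  By induction, a
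column visited in round $m$ has amplitude $2^{-\gamma}\bar\tau_{j,m}$ before
the visit and $\bar\tau_{j,m}$ afterwards, if it survives.

At any moment, let $U\subseteq S$ consist of the columns that have not yet
received a coin.  They have $\tau_j=1$.  Let $M_m$ consist of the columns of
$S_m$ that receive a coin in round $2m$ or in round $m$.  Then
$|M_m|\le3\eta m$, and $S\setminus U\subseteq M_m$ throughout round $m$.

\begin{lemma}[Amplified mass]
\label{lem:mass}
In every run, with sums taken over the rounds that are reached,
\begin{equation}
\sum_m\sum_{j\in M_m}\bar\tau_{j,m}^{24}p_j\le30\eta s,\qquad
\sum_m\sum_{j\in S_m}\frac{(\bar\tau_{j,m}\rho)^{24}}G\le15.
\label{eq:mass}
\end{equation}
At every moment of round $m$, with
$\sigma=\sum_{j\in S_m}\lambda(\omega_j^{24}-1)$,
\begin{equation}
|c|+e^\sigma\le Ce^{30\eta s}\le C\Lambda^{1/12},\qquad
|c|e^{-p(U)/5}\le Ce^{-s/6}.
\label{eq:scalar}
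\end{equation}
\end{lemma}

\begin{proof}
For $j\in M_m$ we have $m_j\ge m$ and
$\bar\tau_{j,m}^{24}p_j\le(2m_j/m)^{1/2}p_{(m_j)}$.  By \eqref{eq:condense},
the first sum is at most
\[
\sum_m3\eta m\sum_{m'\ge m}\Bigl(\frac{2m'}m\Bigr)^{1/2}p_{(m')}
\le\frac{3\sqrt2\,\eta}{1-2^{-1/2}}\sum_{m'}m'p_{(m')}\le30\eta s.
\]
The second is at most $\sum_m3m(2G/m)^{1/2}/G\le15$.

If $j\in S_m\setminus M_m$, then $\bar\tau_j\le2^\gamma$, so $\omega_j=1$ on
$[z_j',1)$.  Since $z_j'-z_j\le1/G$, \eqref{eq:mass} gives
$\sigma\le30\eta s+C$.  Let $V$ be the set of columns removed so far without
ever receiving a coin.  A column in $V$ multiplies $|c|$ by at most
$\exp(-p_j+\rho/G)$.  Any other column removed by (a) multiplies it by at
most $\exp(\tau_jp_j+\tau_j\rho/G)$.  Thus \eqref{eq:mass} gives
\[
|c|\le e^{15+30\eta s-p(V)},\qquad p(U)+p(V)\ge s-2-30\eta s.
\]
Together with \eqref{eq:sizes}, this proves \eqref{eq:scalar}.
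\end{proof}

We use two kinds of schedules, both attached to a round $m$.

\emph{Type I, of size $\mu=m$.}  At some moment of the round, list the pairs
$(a,g_j)$ that were tested for the columns removed so far in this round, in
decreasing order of $j$.  This is a schedule, because $a$ involves neither
$j$ nor a column removed before $j$.

\emph{Type II, of size $\mu\le3m$.}  Take distinct $j_1,\ldots,j_l\in S_m$
with $\mu\le l<2\mu$, such that $j_i$ increases on each range
$m'\le i<2m'$.  Call some of them accepted.  Put
$y_j=\omega_j^{12}/\lambda(\omega_j^{12})$, $a_1=1$, and
\begin{equation}
a_{i+1}=
\begin{cases}
\min\{a_iy_{j_i},\Lambda^6\},&j_i\text{ accepted},\\
a_i,&\text{otherwise}.
\end{cases}
\label{eq:update}
\end{equation}
The schedule consists of the pairs $(a_i,y_{j_i})$.

\begin{lemma}[Few atypical pairs]
\label{lem:few}
If $C_0$ is large enough, then the following holds with probability at least
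$(1+u)/2$, simultaneously for all $h$, $\bz$, $\zeta$ and all runs.  In every
schedule of type I or II of size $\mu$, fewer than $\delta\mu$ pairs fail to
be $t_\mu$-typical.
\end{lemma}

\begin{proof}
Fix $h$, $s$ and $\mu$.  The schedule is determined, without reference to the
points, by its type and the following data:
\begin{itemize}
\item $m$ and $\zeta$, with at most $d(d+1)$ choices;
\item the set $S_m$ (type I) or $\{j_1,\ldots,j_l\}$ (type II), with at most
$\binom{d+3\mu}{3\mu}$ choices;
\item the values $z_j$ on this set, with at most
$2^{3\mu}\binom{sG+3\mu}{3\mu}$ choices, since the nonnegative integers
$Gp_j$ sum to at most $sG$;
\item the values $\bar\tau_j$ on this set, with at most
$(2d/m)^{3\mu}\le(6d/\mu)^{3\mu}$ choices;
\item the removed or accepted subset, with at most $2^{3\mu}$ choices;
\item for type II, the ordering, with at most
$2^{2\mu}2^{\mu}2^{\mu/2}\cdots\le2^{4\mu}$ choices.
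\end{itemize}
Note that $(ex/\mu)^\mu\ge x$ for $1\le\mu\le x$.  So the schedule lies in a
deterministic family with at most $(C_*sG/\mu)^{C_*\mu}$ members, where $C_*$
is absolute.  Apply Lemma~\ref{lem:schedule} with $b=\delta\mu$ and an
absolute even $r\ge(C_*+3)/\delta^2$.  For large $C_0$, the probability that
some member violates the assertion is at most
\[
\Bigl(\frac{C_*sG}{\mu}\Bigr)^{C_*\mu}2^{3\mu}
\Bigl(\frac{c_r}{t_\mu}\Bigr)^{r\delta\mu}
\le\frac{1-u}2\Bigl(\frac{esG}{\mu}\Bigr)^{-3\mu}
\le\frac{1-u}{2}(sG)^{-3}.
\]
The sum of $(s2^hd)^{-3}$ over $h,s\ge1$ and $\mu\le d$ is less than one.
\end{proof}

Call a realization of the points \emph{good} if the conclusions of
Proposition~\ref{prop:boxes} and Lemma~\ref{lem:few} hold.  This has
probability at least $u$.

\begin{lemma}[Tail of the envelope]
\label{lem:envelope}
For a good realization, in every round of every run,
\[
P\{W_{S_m}>x\}\le Ce^\sigma x^{-6}\qquad(1\le x\le\Lambda).
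\]
\end{lemma}

\begin{proof}
Let $B=\{n:W_{S_m}(\bX_n)>x\}$ and $\beta=|B|/N$.  We may assume
$\beta>\Lambda^{-6}$.  For $j\in S_m$, let $b_j\ge0$ be the average of
$\log\omega_j(\bX_n)$ over $n\in B$.  Then $\sum_jb_j\ge\log x$.

Rank $S_m$ by decreasing $b_j$, and let block $\mu$ consist of the columns
with ranks in $[\mu,2\mu)$.  List the blocks by increasing $\mu$, each in
increasing order of $j$.  Run \eqref{eq:update} along this list, accepting a
column of block $\mu$ exactly when its pair is $t_\mu$-typical.  The list up
to the end of block $\mu$ is a schedule of type II and size $\mu$.  Hence
fewer than $\delta\mu\le\mu/4$ columns of this block are rejected.  By
\eqref{eq:condense},
\begin{equation}
\sum_{j\text{ accepted}}b_j\ge\frac12\sum_jb_j\ge\frac12\log x.
\label{eq:accepted}
\end{equation}

For accepted $j_i$ put $e_i=P(a_i(y_{j_i}-1))$, and let
$\mathcal E=\sum|e_i|$.  Then $Pa_i\le1+\mathcal E$ and
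$Pa_i^2\le\Lambda^6(1+\mathcal E)$ for all $i$.  Moreover
$\sum_j\|y_j-1\|_2^2\le\sigma\le C\Lambda$, and $\|y_j\|_\infty\le C\Lambda$
by \eqref{eq:sizes}.  Apply \eqref{eq:typical} and the Cauchy--Schwarz
inequality in each block.  Since $m/N=\Lambda^{-8}$,
\begin{align*}
\mathcal E
&\le\sum_{\mu\le3m}t_\mu
\left(\sqrt{\frac{\mu\sigma\Lambda^6(1+\mathcal E)}N}
+\frac{C\mu\Lambda^7}N\right)\\
&\le\frac{Ct_m}{\Lambda}\Bigl(\sqrt{\sigma(1+\mathcal E)}+1\Bigr)
\le C\sqrt{1+\mathcal E}.
\end{align*}
Thus $\mathcal E\le C$.

For a positive function $a$ define
\[
\mathcal H(a)=Pa-\frac1{|B|}\sum_{n\in B}\log a(\bX_n).
\]
The function $v\mapsto v-\beta^{-1}\log v$ has its minimum at
$v=1/\beta<\Lambda^6$ and increases from there.  Therefore
$\mathcal H(a)\ge1-\log(1/\beta)$, and capping $a$ at $\Lambda^6$ does not
increase $\mathcal H$.  We have $\mathcal H(1)=1$, and an accepted step
increases $\mathcal H$ by at most
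$e_i-12b_{j_i}+\log\lambda(\omega_{j_i}^{12})$.  Summing and using
\eqref{eq:accepted} gives $6\log x\le\log(1/\beta)+\sigma+C$.
\end{proof}

\begin{proposition}[One level of the chain]
\label{prop:level}
Let $\chi$ be the cutoff $\chi_{\{1,\ldots,d\}}$ of the first round.  For a
good realization,
\[
|P(f_\zeta\chi)-\lambda f_\zeta|\le C2^{\delta h}\varepsilon,\qquad
P(1-\chi)\le C\varepsilon^{5/4}.
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:envelope} and \eqref{eq:scalar} give, in every round,
\begin{equation}
P(1-\chi_{S_m})\le C\Lambda^{1/12-6}.
\label{eq:cut}
\end{equation}
As $\Lambda\ge\varepsilon^{-1/4}$, the second assertion follows.  For the
first, we follow the quantity
\[
\Phi=P(w\chi_S)-\lambda w
\]
along the procedure, always with the cutoff of the current round.  We must
bound its initial value.  Its final value is zero unless the procedure halts.
As long as the cutoff is kept fixed, a coin toss does not change the
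expectation of $\Phi$, because $w$ is affine in $\tau_j$ and removal by (b)
amounts to setting $\tau_j=0$.  Three contributions remain.

\smallskip
\emph{Changes of the cutoff.}  When $j$ is removed, we pass from $\chi_S$ to
$\chi_{S\setminus\{j\}}\ge\chi_S$.  We do so before changing $w$ under rule
(a), and after changing $w$ under rule (b).  Where the new cutoff equals one,
\[
|w|\le|c|\Lambda\|\omega_j\|_\infty\le C\Lambda^{7/6}.
\]
The increments of the cutoff within a round sum to at most $1-\chi_{S_m}$.
By \eqref{eq:cut}, they change $\Phi$ by at most $C\Lambda^{-4}$ in total.
Between rounds $m$ and $m/2$, we have $|w|\le|c|\Lambda_{m/2}$ wherever the
old and new cutoffs differ.  There one of them vanishes, so \eqref{eq:cut}
for the two rounds again bounds the change by $C\Lambda^{-4}=C\sqrt{m/N}$.

\smallskip
\emph{Typical removals.}  Under rule (a), $\lambda w$ is unchanged, and
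$P(w\chi_{S\setminus\{j\}})$ changes by $c\tau_jP(a(g_j-\lambda g_j))$.  We
have
\[
|a|\le\ind_{B_{U\setminus\{j\}}}\min\{W_{S_m},\Lambda\}.
\]
Integrating the tail bound of Lemma~\ref{lem:envelope} gives
$P(\min\{W_{S_m},\Lambda\}^4)\le Ce^\sigma$.  By the Cauchy--Schwarz
inequality, \eqref{eq:BU} and \eqref{eq:scalar},
\[
|c|\sqrt{P|a|^2}\le C|c|e^{-p(U)/4+\sigma/4}\le Ce^{-s/7}.
\]
By \eqref{eq:mass}, the numbers
$\tau_j^2\|g_j\|_2^2\le\tau_j^2(p_j+\rho^2/G)$ sum to at most $Cs$ over the
visits of the round, and there are at most $3m$ visits.  Also
$|c|\tau_j\|g_j\|_\infty\|a\|_\infty\le C\Lambda^{7/6}$.  Hence
\eqref{eq:typical} and \eqref{eq:sizes} bound the total change in round $m$
by
\[
Ct_m\left(e^{-s/7}\sqrt{\frac{ms}N}+\frac{m\Lambda^{7/6}}N\right)
\le C\Bigl(\frac Gm\Bigr)^\delta\sqrt{\frac mN}.
\]
Summed over the powers of two $m\le d$, the first two contributions are at
most $C2^{\delta h}\varepsilon$ in every run.

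\smallskip
\emph{Halting.}  If the procedure halts in round $m$, it has tossed
$\lfloor\eta m\rfloor$ coins in that round.  By Lemma~\ref{lem:few} for type
I, fewer than $\delta m$ of them led to a removal.  Let $Z$ be binomial with
parameters $\lfloor\eta m\rfloor$ and $\theta$.  Since
$\theta\eta=100\delta$, the probability over the coins of halting in round
$m$ is at most
\begin{equation}
\E\,2^{\delta m-Z}=2^{\delta m}(1-\theta/2)^{\lfloor\eta m\rfloor}
\le2e^{-49\delta m}.
\label{eq:halt}
\end{equation}

Consider the state at that moment, and put
\[
\Pi=\prod_{j\in S}
\bigl(1+2\tau_j\rho G^{-1/24}+\ind_{\{j\notin U\}}\tau_jp_j^{1/24}\bigr).
\]
Use $x\le\nu+\nu^{-23}x^{24}$, with $\nu=\delta$ for
$x=\tau_j\rho G^{-1/24}$ and with $\nu=\theta/100$ for
$x=\tau_jp_j^{1/24}$.  Since $|S|\le3m$ and $|S\setminus U|\le3\eta m$,
\eqref{eq:mass} and \eqref{eq:constants} give
\begin{equation}
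\Pi\le Ce^{9\delta m+0.003s}.
\label{eq:Pi}
\end{equation}

Split the cube successively in the coordinates $j\in S$ at $z_j$ and $z_j'$.
For $j\in U$, discard the part $x_j\ge z_j'$, on which $w=0$.  Stop splitting
a box as soon as its volume is below $1/N$, and call it small.  Call the
other final boxes large.  Proposition~\ref{prop:boxes} applies to all these
boxes, with the factor $\Gamma=CG^\delta e^{3\delta m}$.

On a large box $Q$, the function $w\chi_S$ is constant.  Since
$Q\subseteq B_U$, we have
$(\lambda Q)^{1/4}\le(\lambda Q)^{1/24}e^{-p(U)/5}$.  The sum of
$|w(Q)|(\lambda Q)^{1/24}$ over the large boxes is at most $|c|\Pi$.  By
\eqref{eq:scalar}, they contribute at most $C\Gamma\Pi e^{-s/6}N^{-1/2}$ to
$|\Delta(w\chi_S)|$.

At each stage of the splitting, the numbers $(\lambda Q)^{1/24}$ sum to at
most $\Pi$, so at most $N^{1/24}\Pi$ boxes are split.  There are therefore at
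most $9mN^{1/24}\Pi$ small boxes.  Each satisfies
$PQ+\lambda Q\le C\Gamma N^{-3/4}$, and
$|w\chi_S|\le|c|\Lambda\le Ce^{30\eta s}N^{1/8}$.  Using $e^s\le15\sqrt N$,
we see that they contribute at most
\[
Cm\Gamma\Pi e^{30\eta s}N^{-7/12}\le Cm\Gamma\Pi e^{-s/7}N^{-1/2}.
\]
Finally,
\[
\lambda\bigl(|w|(1-\chi_S)\bigr)\le|c|\Lambda^{-23}\lambda(W_S^{24})
\le|c|e^\sigma\Lambda^{-23}\le C\sqrt{m/N}.
\]
With \eqref{eq:Pi}, these bounds give
$|\Phi|\le Cme^{12\delta m}G^\delta N^{-1/2}$ at the halt.  Multiply by
\eqref{eq:halt} and sum over $m$.  The expected final value of $|\Phi|$ is at
most $CG^\delta N^{-1/2}\le C2^{\delta h}\varepsilon$, which completes the
proof.
\end{proof}

\begin{theorem}[Independent streams]
\label{thm:general}
There is an absolute constant $K$, and for every $u\in(0,1)$ a constant
$C_u$, with the following property.  For all $d\ge1$ and $N\ge2$, any
$K$-admissible points $\bX_1,\ldots,\bX_N$ in $[0,1)^d$ satisfy
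\[
\Prob\left[D_N^*\le C_u\sqrt{d/N}\right]\ge u.
\]
\end{theorem}

\begin{proof}
The case $d>N$ is trivial.  None of the requirements on $K$ made above
involves $u$.  Fix a good realization.

For $h$ and $\bz$ as above, $\pi(\zeta)=P(f_\zeta\chi)-\lambda f_\zeta$ is a
polynomial of degree at most $d$ in $\zeta\in\mathbb C$.  By
Proposition~\ref{prop:level} and discrete Fourier inversion on the $d+1$
solutions of $\zeta^{d+1}=\rho^{d+1}$, the coefficient of $\zeta^i$ has
modulus at most $C\rho^{-i}2^{\delta h}\varepsilon$.  Moreover
$|\Delta f_\zeta-\pi(\zeta)|\le P(1-\chi)$ for $\zeta\in\{0,1\}$.  Since
$\delta\le\gamma/2$,
\[
|\Delta[\bo,\bz)-\Delta[\bo,\bz')|
\le\frac{C2^{\delta h}\varepsilon}{\rho-1}+C\varepsilon^{5/4}
\le C2^{-\gamma h/2}\varepsilon+C\varepsilon^{5/4}.
\]
For $h=1$, the constant coefficient gives
$|\Delta[\bo,\bz')|\le C\varepsilon$.  Rounding up preserves the volume
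condition, so we may sum over the levels.  As $H\varepsilon^{1/4}\le C$, we
get $|\Delta[\bo,\bz)|\le C\varepsilon$ for every $\bz$ on the grid of level
$H$ with $\prod_jz_j\ge v_0/2$.

An anchored box of volume at least $v_0$ lies between two such grid boxes
whose volumes differ by at most $2^{-H}\le\varepsilon/2$.  It therefore
satisfies $|\Delta|\le C\varepsilon$.  Any other anchored box is contained in
one of volume exactly $v_0$, and so satisfies $|\Delta|\le v_0+C\varepsilon$.
Hence $D_N^*\le D_N^*/4+C\varepsilon$.
\end{proof}

\section{Realization by polynomials of bounded degree}
\label{sec:field}

\begin{definition}[Three labellings]
\label{def:labels}
Let $q\ge N$ be a prime power and $k\ge1$.  Let $\xi_1,\ldots,\xi_N\in\F_q$
be distinct, and let $F_1,\ldots,F_d$ be independent and uniform among the
polynomials over $\F_q$ of degree less than $k$.  Following
\cite[Definition~4.1]{Suz26}, define the points by \eqref{eq:construction}.
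The labelling $\iota$ is called
\begin{itemize}
\item \emph{logarithmic} if $\iota(0)=q-1$ and $\iota(\mathsf g^i)=i$ for
$0\le i\le q-2$, where $\mathsf g$ generates $\F_q^*$;
\item \emph{inversive} if $q$ is prime, $\iota(0)=0$, and $\iota(y)$ is the
least positive residue of $y^{-1}$ for $y\ne0$;
\item \emph{digital} if the base-$b$ digits of $\iota(y)$ are the coordinates
of $y$ in a basis over the prime field $\F_b$.  For prime $q$ this includes
the labelling by least residues.
\end{itemize}
\end{definition}

We use two forms of Weil's theorem.  First, let $\Xi$ be a nonprincipal
Dirichlet character of $\F_q[T]$ whose modulus has degree at most $r$.  Its
$L$-function is a polynomial of degree less than $r$ whose inverse roots have
modulus at most $\sqrt q$ \cite[Chapters~4 and~9]{Ros02}.  Consequently,
\begin{equation}
\Bigl|\sum_{R\text{ monic},\ \deg R=n}\Xi(R)\Bigr|\le\binom{r-1}{n}q^{n/2}.
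\label{eq:weil1}
\end{equation}
Second, let $q$ be prime, let $c_1,\ldots,c_r\in\F_q$ be distinct, and let
$h_1,\ldots,h_r\in\F_q^*$.  With $e_q(x)=\exp(2\pi\mathrm ix/q)$,
\cite[Theorem~2]{MM91} gives
\begin{equation}
\Bigl|\sum_{x\ne-c_1,\ldots,-c_r}
e_q\Bigl(\sum_{i=1}^r\frac{h_i}{x+c_i}\Bigr)\Bigr|\le2r\sqrt q.
\label{eq:weil2}
\end{equation}
The Erd\H os--Tur\'an--Koksma inequality would add a factor $(\log q)^r$ to
these bounds, which is too large when $r\asymp\log N$.  We avoid it by a
hyperbolic-cross expansion.

\begin{proposition}[Joint distribution within a column]
\label{prop:column}
Let $k\ge2$.  Put $\beta=q^{-(k-1)/2}$ if $\iota$ is logarithmic, and
$\beta=q^{-1/2}$ if $\iota$ is inversive.  Let $F$ be a uniform polynomial of
degree less than $k$, let $\xi_1,\ldots,\xi_r\in\F_q$ be distinct, and let
$J_1,\ldots,J_r\subseteq\{0,\ldots,q-1\}$ be sets of consecutive integers.
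Then, with an absolute constant $C$,
\[
\left|\Prob[\iota(F(\xi_i))\in J_i\text{ for }1\le i\le r]
-\prod_{i=1}^r\frac{|J_i|}q\right|\le C^r\beta^{1/2}.
\]
\end{proposition}

\begin{proof}
In the logarithmic case, the \emph{basic} functions on $\F_q$ are $1$,
$\ind_{\{0\}}$, and the nontrivial multiplicative characters extended by
zero.  In the inversive case they are $y\mapsto e_q(h\iota(y))$,
$h\in\F_q$.  Let $\|\varphi\|_A$ be the $\ell^1$ norm of the coefficients of
$\varphi$ in this basis, and let $\langle\varphi\rangle$ be its mean over
$\F_q$.  We first show that
\begin{equation}
\Bigl|\E\prod_{i=1}^r\varphi_i(F(\xi_i))
-\prod_{i=1}^r\langle\varphi_i\rangle\Bigr|
\le C^r\beta\prod_{i=1}^r\|\varphi_i\|_A.
\label{eq:bias}
\end{equation}
By multilinearity we may take all $\varphi_i$ basic.

In the logarithmic case, let $r_0$ of them equal $\ind_{\{0\}}$.  If
$r_0\ge k$, both terms have modulus at most $q^{-k}$.  If $r_0<k$ and no
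nontrivial character occurs, both equal $q^{-r_0}$.  Otherwise the second
term vanishes.  In the first, write $F=F_0R$, where $F_0$ is the monic
polynomial with the $r_0$ prescribed roots and $\deg R<k-r_0$.  The product
of $\varphi_i(R(\xi_i))$ over the nontrivial characters is a Dirichlet
character of $R$, nonprincipal by the Chinese remainder theorem.  Summing
\eqref{eq:weil1} over degrees and leading coefficients bounds the first term
by $q^{-k}\cdot q\cdot2^rq^{(k-1)/2}=2^r\beta$.

In the inversive case, discard the constant functions and suppose that some
function remains.  The second term then vanishes.  Condition on the
nonconstant coefficients of $F$.  Since $k\ge2$, the values $F(\xi_i)-F(0)$
are distinct except with probability at most $r^2/q$.  When they are
distinct, \eqref{eq:weil2} bounds the average over $F(0)$ by $3r/\sqrt q$.
This proves \eqref{eq:bias}.

Next let $\varphi=\ind_J\circ\iota$, where $J$ is one of the given sets.  Put
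$f_{-1}=0$ and $\Psi_{-1}=1$.  We construct functions $f_l,\Psi_l$, $l\ge0$,
with
\begin{equation}
|\varphi-f_l|\le\Psi_l,\qquad
\|f_l-f_{l-1}\|_A+\|\Psi_l\|_A\le C,\qquad
\langle\Psi_l\rangle\le C2^{-l}.
\label{eq:smooth}
\end{equation}
The labelling identifies $\F_q^*$ (logarithmic case) or $\F_q$ (inversive
case) with $\Z/n\Z$, where $n=q-1$ or $n=q$.  There $\varphi$ is the
indicator of an arc.  Let $f_l$ be the average of its shifts by
$0,\ldots,L-1$, where $L=\lceil n2^{-l}\rceil$.  Then $f_0$ is constant.  For
$0<|h|\le n/2$, the $h$th Fourier coefficient of the arc is $O(1/|h|)$.  The
averaging multiplies it by a number that is both $O(2^l/|h|)$ and
$1+O(|h|2^{-l})$.  For $l\ge1$ the coefficients of $f_l-f_{l-1}$ are thus
$O(\min\{2^{-l},2^l/h^2\})$, and their moduli have a bounded sum.

If $L=1$, take $\Psi_l=0$.  Otherwise $L\le2n2^{-l}$, and $f_l=\varphi$
outside two arcs of $L$ points.  Let $\Psi_l$ be the sum of two trapezoids of
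width $O(L)$ that majorize these arcs.  A trapezoid is a normalized
convolution of two arcs of comparable length, so its Fourier coefficients
have bounded $\ell^1$ norm by Cauchy--Schwarz and Parseval.  In the
logarithmic case, extend these functions by zero at $0\in\F_q$, and add
$\varphi(0)\ind_{\{0\}}$ to every $f_l$ with $l\ge0$.  The trivial character
of $\Z/n\Z$ becomes $1-\ind_{\{0\}}$, of norm $2$.  This gives
\eqref{eq:smooth}.

Put $T=\lceil\log_2(1/\beta)\rceil$.  In the product of the $r$ indicators,
expand the first factor as
\[
\varphi=\sum_{l=0}^T(f_l-f_{l-1})+(\varphi-f_T).
\]
Leave the term with the remainder $\varphi-f_T$ as it is.  In the term of
index $l$, expand the second factor in the same way with $T-l$ in place of
$T$, and continue.  This produces at most
$(r+1)\binom{T+r}r\le C^r2^{T/2}$ terms.  For a term without a remainder,
\eqref{eq:bias} bounds the difference of the two expectations by $C^r\beta$.
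Now take a term with a remainder.  Since
$|f_l-f_{l-1}|\le\Psi_l+\Psi_{l-1}$ and the unexpanded factors are at most
$1$, its modulus is dominated by a product of $r$ nonnegative functions of
bounded $A$-norm whose means have product at most $C^r2^{-T}$.  By
\eqref{eq:bias}, both of its expectations are at most $C^r\beta$ in modulus.
The total error is at most $C^r2^{T/2}\beta\le C^r\beta^{1/2}$.
\end{proof}

\begin{theorem}[Bounded degree]
\label{thm:algebraic}
There is an absolute integer $K_1\ge1$, and for every $u\in(0,1)$ a constant
$C_u$, with the following property.  Let $d\ge1$ and $N\ge2$, and consider
the construction of Definition~\ref{def:labels} with $k\ge2$ and arbitrary
distinct nodes.  Suppose that either
\begin{enumerate}
\item[(i)] $\iota$ is logarithmic and $q^{k-1}\ge N^{K_1}$, or
\item[(ii)] $\iota$ is inversive and $q\ge N^{K_1}$.
\end{enumerate}
Then $D_N^*\le C_u\sqrt{d/N}$ with probability at least $u$.  In particular,
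(i) covers $k=K_1+1$ for every prime power $q\ge N$, and (ii) covers $k=2$.
\end{theorem}

\begin{proof}
Assume $d\le N$.  As in \cite{Suz26}, we add an auxiliary jitter.  Let
$\widetilde X_{n,j}=X_{n,j}+U_{n,j}/q$, where the $U_{n,j}$ are uniform on
$[0,1)$ and independent of each other and of the polynomials.  The jittered
columns are independent.  Given $U_{n,j}$, the condition
$\widetilde X_{n,j}\in I$ says that $\iota(F_j(\xi_n))$ lies in a set $J$ of
consecutive integers, and $\E|J|/q=|I|$.  By Proposition~\ref{prop:column},
the error in Definition~\ref{def:admissible} is at most
$C^{K\log N}N^{-K_1/4}$.  This is at most $N^{-K}$ for a large absolute
$K_1$.  Hence Theorem~\ref{thm:general} applies to the jittered points.

A box $[\bo,\bz)$ contains $\bX_n$ exactly when the anchored box with corner
$(\lceil qz_j\rceil/q)_j$ contains $\widetilde{\bX}_n$.  The volumes of the
two boxes differ by at most $d/q\le\sqrt{d/N}$, and the claim follows.
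\end{proof}

For digital labellings, a sphere-packing argument shows that no such theorem
holds.

\begin{proposition}[Lower bound for digital labellings]
\label{prop:digital}
Let $\iota$ be digital.  If $\binom d\ell>q^{k-1}$ for an integer $\ell$,
then $D_N^*\ge64^{-\ell}$ for every choice of the polynomials.  In
particular, let $C'>0$ be fixed and $N=d^2$.  If some choice has
$D_N^*\le C'\sqrt{d/N}$, then $k\log q=\Omega(\log^2N)$ as $d\to\infty$.
\end{proposition}

\begin{proof}
Let $b$ be the characteristic, and put
$\varphi(x)=\exp(2\pi\mathrm i\lfloor bx\rfloor/b)$.  This function has
integral zero, and $y\mapsto\varphi(\iota(y)/q)$ is an additive character of
$\F_q$.  Summation by parts writes $\varphi$ as a combination of indicators
of anchored intervals, with coefficients of total modulus at most
$1+2\pi<8$.

By the pigeonhole principle there are distinct $\ell$-element sets $A,A'$ for
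which $\sum_{j\in A}F_j-\sum_{j\in A'}F_j$ is constant.  The function
\[
f(\bx)=\prod_{j\in A\setminus A'}\varphi(x_j)
\prod_{j\in A'\setminus A}\overline{\varphi(x_j)}
\]
has integral zero and takes the same value, of modulus one, at all the
points.  Hence $1=|\Delta f|\le8^{2\ell}D_N^*$.

For the last assertion take $\ell=\lfloor(\log d)/9\rfloor$.  For large $d$
we have $64^{-\ell}\ge d^{-0.47}>C'd^{-1/2}$.  Therefore
$q^{k-1}\ge\binom d\ell\ge(d/\ell)^\ell$.
\end{proof}

\begin{remark}
The order $K\log N$ in Definition~\ref{def:admissible} cannot be replaced by
$o(\log N)$ in Theorem~\ref{thm:general}, even if the error $N^{-K}$ is
replaced by zero.  To see this, take a digital labelling with
$N=d^2\le q<2N$ and $k=o(\log N)$.  The jittered columns are independent, and
each has exactly $k$-wise independent uniform entries.  The jitter does not
change the leading digits, so the proof of Proposition~\ref{prop:digital}
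still applies.
\end{remark}

\begin{corollary}[Random-bit cost]
\label{cor:bits}
Fix $u\in(0,1)$.  For all $d\ge1$ and $N\ge2$, the construction
\eqref{eq:construction} with a logarithmic labelling attains
$D_N^*\le C_u\sqrt{d/N}$ with probability at least $u$ from $O(d\log N)$
random bits.  Thus, for $0<\varepsilon\le1$, discrepancy at most
$\varepsilon$ is attained with probability at least $u$ by
$O_u(d\varepsilon^{-2})$ points from $O_u(d\log(2d/\varepsilon))$ bits.
Conversely, for any labelling, an instance of \eqref{eq:construction} that
has $D_N^*<1/2$ with positive probability has cost
$kd\log_2q\ge2d\log_2N$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:algebraic}(i) with $k=K_1+1$ and with the power of two
$q$ in $[N,2N)$.  The coefficients take $kd\log_2q=O(d\log N)$ bits.  For the
second assertion take $N=\max\{2,\lceil C_u^2d\varepsilon^{-2}\rceil\}$.  For
the converse, if $k=1$ then all points coincide and $D_N^*\ge1/2$.  So
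$k\ge2$, and $q\ge N$ because the nodes are distinct.
\end{proof}

With these parameters, and given $\mathsf g$, the table of logarithms takes
fewer than $2N$ multiplications.  The whole point set is then produced by
$O(dN)$ field operations and table look-ups.

\end{document}
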